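# Strong Stationarity for Almost All Right-Hand Sides in Mathematical Programming with Non-differentiable Vanishing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study programs in $\mathbb R^n$ with a locally Lipschitz objective and locally Lipschitz vanishing constraints $H_i\ge b_i$, $(H_i-b_i)(G_i-a_i)\le 0$. If the functions $H_i$ have Hölder smoothness $n/2$, then for almost every $(a,b)$ all local solutions are strongly stationary. No constraint qualification, no closedness condition and no differentiability of the objective or of the $G_i$ is required. The exponent $n/2$ is optimal for $n\ge3$, and Lipschitz continuity suffices for $n\le2$. If the $H_i$ are piecewise affine, the conclusion holds for every $b$ and almost every $a$.

**Keywords** Vanishing constraints · Strong stationarity · Constraint qualification · Clarke subdifferential · Morse–Sard theorem

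**Mathematics Subject Classification** 90C46 · 90C33 · 49J52

## 1 Introduction

Mathematical programs with vanishing constraints (MPVCs) go back to Achtziger and Kanzow [1]. In these problems an inequality $G_i\le0$ is enforced only where a nonnegative function $H_i$ is positive. Their Karush–Kuhn–Tucker conditions are called the strongly stationary conditions (SSC).

For smooth data, SSC hold at local solutions under the Guignard constraint qualification, and hence under a linear independence condition, MPVC-LICQ [1,2]. This was recently extended to blocks of vanishing constraints [3]. Other constraint qualifications (CQs) lead to weaker conclusions, such as M-stationarity and its refinements [4–6].

Kazemi and Kanzi [7] initiated the study of MPVCs with locally Lipschitz constraints. Their principal stationarity result [7, Theorem 4.1] asserts SSC under three hypotheses: a Guignard-type condition (WGCQ), closedness of a cone generated by subdifferentials, and continuous differentiability of the objective. Later results on strong stationarity in the nonsmooth setting, such as [8], also impose qualification conditions at the solution.

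We show that all three hypotheses can be dropped for almost every right-hand side, provided the $H_i$ have Hölder smoothness $n/2$ or are semialgebraic. The objective and the $G_i$ are arbitrary locally Lipschitz functions. We also prove that $n/2$ is the exact threshold for $n\ge3$. The theorem makes no assertion about a prescribed right-hand side. This restriction is unavoidable, because for nonsmooth data SSC can fail even under MPVC-LICQ (Example 4.1).

Generic optimality conditions are usually obtained by showing that a CQ is generic. This has been done for $C^n$ nonlinear programs [9], for smooth MPVCs under perturbation of the functions [10], for semialgebraic problems [11], and for continuous selections of sufficiently smooth functions [12]. In our setting, every CQ of [7] can fail at some feasible point for a set of right-hand sides of positive measure (Example 3.1).

The closest earlier result is due to Clarke [13]. He used the differentiability of monotone value functions to obtain multipliers for almost all right-hand sides of *inequality* constraints. We take this idea from him and add two steps. A comparison of two value functions shows that the multipliers of the biactive $G_i$ vanish. A connectedness argument then turns one degenerate *equality* into an inequality. Only critical points of corank at least two remain to be excluded, and by Moreira's theorem [14] this takes half the smoothness of Sard's theorem. Our counterexamples adapt constructions of Whitney [15] and Kaufman [16]. To our knowledge, the threshold $n/2$ is new even for ordinary equality-constrained programs.

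Section 2 collects the results that we quote. Section 3 introduces a corank-one condition and compares it with the known CQs. Section 4 proves the stationarity theorems and their sharpness.

## 2 Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$-norm, $\mathbb B$ for the closed unit ball, and $t^+:=\max\{t,0\}$. The words "null" and "almost every" refer to Lebesgue measure. The contingent cone of $M$ at $x$ is $\Gamma(M,x)$.

A point $x\in M$ is *Fréchet stationary* for $\psi$ on $M$ if, for each $\varepsilon>0$, it is a local minimizer of $\psi+\varepsilon\|\cdot-x\|$ on $M$.

For real $s\ge1$, write $s=r+\alpha$ with $r$ an integer and $0<\alpha\le1$. The class $\Lambda^s$ consists of the $C^r$ maps whose $r$th derivative is locally $\alpha$-Hölder. Thus $\Lambda^1$ is the class of locally Lipschitz maps, and the classes decrease as $s$ grows.

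The Clarke subdifferential $\partial_c\psi(x)$ of a locally Lipschitz function is nonempty, compact and convex. It is upper semicontinuous in $x$ and contains $\nabla\psi(x)$ when this exists. We use the sum rule, the identity $\partial_c(t\psi)=t\partial_c\psi$ for $t\in\mathbb R$, and Lebourg's mean value theorem; see [17]. We also need the following facts.

**(F1)** [18] A function $\mathbb R^p\to\mathbb R$ that is nonincreasing in each variable is Fréchet differentiable almost everywhere.

**(F2)** [14] Let $F:\mathbb R^n\to\mathbb R^k$ be of class $\Lambda^s$ with $s>1$, and let $0\le p<\min\{n,k\}$. The image of $\{x:\operatorname{rank}DF(x)\le p\}$ has zero Hausdorff measure in dimension $p+(n-p)/s$.

**(F3)** [19] Given finitely many locally Lipschitz semialgebraic functions $\psi_i$, there is a finite partition of $\mathbb R^n$ into $C^n$ manifolds $X$ on which all $\psi_i$ are $C^n$. It can be chosen so that, for $x\in X$, each element of $\partial_c\psi_i(x)$ agrees on $T_xX$ with the differential of $\psi_i|_X$.

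**(F4)** [20, Theorems 10.1 and 10.49] Let $F$ be locally Lipschitz and $\vartheta$ finite and convex. If $x$ is a local minimizer of $\vartheta\circ F$, then $0\in\sum_i\nu_i\partial_cF_i(x)$ for some $\nu\in\partial\vartheta(F(x))$.

## 3 Constraint Qualifications

Let $I:=\{1,\dots,m\}$, and let $G_i,H_i:\mathbb R^n\to\mathbb R$ be locally Lipschitz. For $a,b\in\mathbb R^m$, put
$$S(a,b):=\{x: H_i(x)\ge b_i,\ (H_i(x)-b_i)(G_i(x)-a_i)\le0\ \text{ for all } i\in I\}.$$
The feasible set of [7] is $S(0,0)$.

At $x\in S(a,b)$, the set $I$ splits into $I_{+0},I_{+-},I_{0+},I_{00},I_{0-}$. The first subscript is the sign of $H_i(x)-b_i$, and the second is the sign of $G_i(x)-a_i$. The indices in $I_{00}$ are called biactive. For $J\subseteq I$, we write $H_J:=(H_i)_{i\in J}$.

**Definition 3.1** A locally Lipschitz map $\Phi=(\Phi_1,\dots,\Phi_k)$ is *independent* at $x$ if
$$0\in\sum_{i}\alpha_i\partial_c\Phi_i(x)\ \Longrightarrow\ \alpha=0.$$
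The empty family is independent. The *corank-one condition* (COC) holds at $x\in S(a,b)$ if $H_{J'}$ is independent at $x$ for some $J'$ obtained from $I_{0+}$ by deleting at most one index.

**Remark 3.1** The conditions MPVC-LICQ, MPVC-MFCQ and VC-MFCQ of [7] all include independence of $H_{I_{0+}\cup I_{00}}$, so each implies COC. In contrast, COC places no restriction on the subdifferentials of the $G_i$ or of the biactive $H_i$. It does not guarantee multipliers at each individual solution.

The next lemma is a continuous form of metric regularity. Results of this kind are known; see [21]. We prove the version that we need.

**Lemma 3.1** *Let $\Phi$ be independent at $x$. There are $c>0$ and a continuous map $R$, defined near $(x,\Phi(x))$, such that*
$$\Phi(R(y,v))=v,\qquad \|R(y,v)-y\|\le c\|\Phi(y)-v\|.$$
*Moreover, independence at $x$ persists when functions with sufficiently small Lipschitz constants near $x$ are added to the $\Phi_i$.*

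*Proof* Let $\mathcal A$ be the compact convex set of matrices whose $i$th row lies in $\partial_c\Phi_i(x)+\delta\mathbb B$. By compactness, for small $\delta>0$ there are $0<\kappa<\mu$ with
$$\kappa\|r\|\le\|A^\top r\|\le\mu\|r\|\qquad(A\in\mathcal A,\ r\in\mathbb R^k).$$
Together with the sum rule, this proves the last assertion.

By upper semicontinuity and Lebourg's theorem, applied row by row, there is a ball $U$ about $x$ such that any $y,y'\in U$ satisfy $\Phi(y')-\Phi(y)=A(y'-y)$ for some $A\in\mathcal A$.

Let $e(r)$ be the point of least norm in $\{A^\top r:A\in\mathcal A\}$. This compact convex set depends continuously on $r$, so $e$ is continuous. Also,
$$\kappa\|r\|\le\|e(r)\|\le\mu\|r\|,\qquad \langle A^\top r,e(r)\rangle\ge\|e(r)\|^2\quad(A\in\mathcal A).$$
Starting from $y_0=y$, define $r_j:=v-\Phi(y_j)$ and $y_{j+1}:=y_j+\mu^{-2}e(r_j)$. While the iterates lie in $U$, we have $r_{j+1}=r_j-\mu^{-2}A_je(r_j)$ with $A_j\in\mathcal A$. Hence
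$$\|r_{j+1}\|^2\le\|r_j\|^2-\mu^{-2}\|e(r_j)\|^2\le\gamma^2\|r_j\|^2,\qquad \gamma:=\sqrt{1-\kappa^2/\mu^2}.$$
Since $\|y_{j+1}-y_j\|\le\|r_j\|/\mu$, the total displacement is at most $c\|r_0\|$, where $c:=1/(\mu(1-\gamma))$. For $(y,v)$ near $(x,\Phi(x))$, the iterates therefore stay in $U$ and converge uniformly. Their limit is $R(y,v)$. □

**Lemma 3.2** *Let $\Phi$ be independent at $x$, let $M:=\{y:\Phi(y)=\Phi(x)\}$, and let $\psi$ be locally Lipschitz. Consider the inclusion*
$$0\in\partial_c\psi(x)+\sum_i\nu_i\partial_c\Phi_i(x).\tag{1}$$

1. *If (1) has no solution $\nu$, then $(\psi,\Phi)$ is independent at $x$.*
2. *If $x$ is Fréchet stationary for $\psi$ on $M$, then (1) has a solution.*
3. *Let $(\psi,\Phi)$ be independent at $x$, and let $h:\mathbb R^n\to\mathbb R$ be continuous. If $x$ locally minimizes $\psi$ on $M\cap\{h=h(x)\}$, then it locally minimizes $\psi$ on $M\cap\{h\le h(x)\}$ or on $M\cap\{h\ge h(x)\}$.*

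*Proof* 1. In a nontrivial dependence relation, the coefficient of $\partial_c\psi(x)$ is nonzero. Dividing by it gives (1).

2. Otherwise, part 1 allows us to apply Lemma 3.1 to $\Psi:=(\psi,\Phi)$. For small $t>0$, the point $y_t:=R\big(x,(\psi(x)-t,\Phi(x))\big)$ lies in $M$, with $\psi(y_t)=\psi(x)-t$ and $\|y_t-x\|\le ct$. This contradicts Fréchet stationarity.

3. Suppose both alternatives fail. Then arbitrarily near $x$ there are $y_0,y_1\in M$ with
$$\psi(y_0)<\psi(x),\qquad\psi(y_1)<\psi(x),\qquad h(y_0)\le h(x)\le h(y_1).$$
With $R$ associated with $\Psi=(\psi,\Phi)$, consider the continuous path
$$t\mapsto R\big((1-t)y_0+ty_1,\ (1-t)\Psi(y_0)+t\Psi(y_1)\big),\qquad t\in[0,1].$$
It joins $y_0$ to $y_1$ within $M\cap\{\psi<\psi(x)\}$, and it shrinks to $x$ as $y_0,y_1\to x$. By the intermediate value theorem it meets $\{h=h(x)\}$. This contradicts local minimality. □

**Theorem 3.1** *Let $J\subseteq I$ and $k:=|J|$. Assume one of the following:*

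- *(a) $k\le1$ or $k>n$;*
- *(b) $2\le k\le n-1$ and $H_J\in\Lambda^{(n-k+2)/2}$;*
- *(c) $H_J$ is semialgebraic.*

*Then, for almost every $b$ and all $a$, COC holds at every $x\in S(a,b)$ with $I_{0+}=J$.*

*Proof* Such points satisfy $H_J(x)=b_J$.

(a) For $k\le1$, COC is automatic. For $k>n$, the set $H_J(\mathbb R^n)$ is null.

(b) Apply (F2) with $p=k-2$ and $s=(n-k+2)/2>1$. Then $p+(n-p)/s=k$. So, for almost every $b_J$, the Jacobian of $H_J$ has rank at least $k-1$ on $H_J^{-1}(b_J)$. At each such point, some $k-1$ rows are linearly independent.

(c) Take the partition in (F3). By Sard's theorem, almost every $b_J$ is a regular value of every $H_J|_X$. At a preimage $x\in X$, restricting a dependence relation to $T_xX$ shows that its coefficients vanish. □

The following construction supplies two of our examples. It follows Whitney [15] for $k=1$ and Kaufman [16] for $k=2$.

**Lemma 3.3** *Let $k\in\{1,2\}$ and let $q>k$ be an integer. There is a $C^1$ map $h:\mathbb R^q\to\mathbb R^k$, of class $\Lambda^s$ for all $1\le s<q/k$, such that almost every $b\in[0,1]^k$ has a preimage $x$ with $Dh(x)=0$ and*

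- *$\Gamma(\{h\ge b\},x)\subseteq\{d:d_1\ge0\}$, if $k=1$;*
- *$h^{-1}(b)=\{x\}$, if $k=2$.*

*Proof* The cube of level $0$ is $[0,1]^q$. For $\ell\ge1$, divide each cube of level $\ell-1$ into $2^{\ell kq}$ congruent cubical cells. Shrink each closed cell about its center by the factor $1/(\ell+1)$. The resulting cubes are its children and have level $\ell$.

Label the children $Q$ of each cube bijectively by the points
$$c_Q\in\{0,\ 2^{-\ell q},\ 2\cdot2^{-\ell q},\ \dots,\ 1-2^{-\ell q}\}^k.$$
If $k=1$, do this so that the first coordinate of the center is nondecreasing in the label. Put
$$\rho_\ell:=\frac{2^{-k\ell(\ell+1)/2}}{(\ell+1)!},\qquad\theta_\ell:=2^{-q\ell(\ell+1)/2}.$$
Then $\rho_\ell$ is the side length at level $\ell$.

Fix a $C^\infty$ function $\chi:\mathbb R^q\to[0,1]$ with compact support in $(-1,1)^q$ that equals $1$ near $[-\frac12,\frac12]^q$. For $Q$ of level $\ell$ with center $z_Q$, let $\chi_Q(y):=\chi((y-z_Q)/\rho_\ell)$. Its support lies in the interior of the cell of $Q$. Define
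$$h:=\sum_{\ell\ge1}h_\ell,\qquad h_\ell:=\theta_{\ell-1}\sum_{Q\text{ of level }\ell}\chi_Q\,c_Q.$$
The supports within a level are disjoint, so $\|D^jh_\ell\|_\infty\le C_j\theta_{\ell-1}\rho_\ell^{-j}$. By interpolation, the Hölder norm of order $s$ of $h_\ell$ is at most
$$C\theta_{\ell-1}\rho_\ell^{-s}=2^{-(q-ks)\ell^2/2+O(\ell\log(\ell+1))}.$$
This is summable for $s<q/k$. Thus $h$ has the stated smoothness, and the series can be differentiated termwise.

Let $\mathcal C$ be the set of points $x$ that lie in a cube $Q_\ell(x)$ of every level. Each $h_\ell$ is constant near such a point, so
$$Dh(x)=0,\qquad h(x)=\sum_{\ell\ge1}\theta_{\ell-1}c_{Q_\ell(x)}.$$
In each coordinate, this sum is a binary expansion whose $\ell$th block has $\ell q$ digits. Hence every $b\in[0,1]^k$ with no dyadic rational coordinate has exactly one preimage $x$ in $\mathcal C$.

*The case $k=2$.* Outside $[0,1]^q$ we have $h=0$. Suppose $y$ lies in a cube of level $\ell-1$ but in none of level $\ell$. Then the earlier terms of the series are determined by that cube, the later terms vanish, and $h_\ell(y)$ lies on one of the segments $[0,\theta_{\ell-1}c_Q]$. So $h(\mathbb R^q\setminus\mathcal C)$ is covered by countably many segments and is null. This proves the claim.

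*The case $k=1$.* Let $b$ be non-dyadic, and let $y\ne x$ be near $x$ with $h(y)\ge b$. Let $\ell$ be the first level with $y\notin Q:=Q_\ell(x)$. Since $x$ is interior to each of its cubes, $\ell\to\infty$ as $y\to x$.

The terms of level less than $\ell$ agree at $x$ and $y$. At $x$, the remaining terms sum to more than $\theta_{\ell-1}c_Q$. At $y$, they sum to

- $0$, if $y$ lies in no support of level $\ell$;
- at most $\theta_{\ell-1}c_Q$, if $y\in\operatorname{supp}\chi_Q$;
- at most $\theta_{\ell-1}c_{Q'}+\theta_\ell\le\theta_{\ell-1}c_Q$, if $y\in\operatorname{supp}\chi_{Q'}$ for a sibling $Q'$ with $c_{Q'}<c_Q$.

Therefore $y\in\operatorname{supp}\chi_{Q'}$ for a sibling with $c_{Q'}>c_Q$. The choice of labels gives $y_1-x_1\ge-2\rho_\ell$. Centers of siblings differ by at least $(\ell+1)\rho_\ell$ in some coordinate, so $\|y-x\|\ge(\ell-1)\rho_\ell$. Letting $y\to x$ proves the inclusion. □

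**Example 3.1** Let $n\ge2$, $m=1$ and $G_1\equiv1$. Let $H_1=h$ be given by Lemma 3.3 with $k=1$ and $q=n$. Then $H_1\in\Lambda^s$ for all $1\le s<n$, and COC holds at every feasible point.

For $a<1$ and almost every $b\in[0,1]$, there is a feasible point $x$ with
$$I_{0+}=\{1\},\qquad\nabla H_1(x)=0,\qquad\Gamma(S(a,b),x)\subseteq\{d:d_1\ge0\}.$$
All the linearized cones of [7] equal $\mathbb R^n$ at $x$. Consequently, every CQ in the diagram of [7, Theorem 3.1] fails there, including WGCQ.

## 4 Stationarity Conditions

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, and consider
$$P(a,b):\qquad\min f(x)\quad\text{s.t.}\quad x\in S(a,b).$$
For right-hand sides near zero, ordinary equalities are included by taking $G_i\equiv1$, and ordinary inequalities by taking $H_i\equiv1$.

A feasible point $x$ satisfies SSC if there are real numbers $\lambda_i^G,\lambda_i^H$ such that
$$0\in\partial_cf(x)+\sum_{i\in I}\big(\lambda_i^G\partial_cG_i(x)-\lambda_i^H\partial_cH_i(x)\big),\tag{2}$$
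$$\begin{aligned}&\lambda_i^H=0\ \ (i\in I_{+0}\cup I_{+-}),\qquad\lambda_i^H\ge0\ \ (i\in I_{0-}\cup I_{00}),\\&\lambda_i^G\ge0\ \ (i\in I_{+0}),\qquad\lambda_i^G=0\ \ (i\notin I_{+0}).\end{aligned}\tag{3}$$
For $f\in C^1$, these are conditions (25)–(27) of [7].

**Lemma 4.1** *Let $V,W:\mathbb R^p\times\mathbb R^q\to(-\infty,+\infty]$ be Borel functions of $(u,v)$, and let $B\subseteq\{1,\dots,p\}$. Suppose that $V$ is nonincreasing in each $u_\ell$, and that $W$ does not depend on $u_\ell$ for $\ell\in B$. Then, at almost every point of $E:=\{V=W<\infty\}$, the function $V(\cdot,v)$ is finite near $u$ and Fréchet differentiable at $u$, with $\partial V/\partial u_\ell=0$ for $\ell\in B$.*

*Proof* For $N\in\mathbb N$, put $V_N:=\min\{V,N\}$. The function $V_N(\cdot,v)$ is differentiable at $u$ exactly when, for each rational $\varepsilon>0$, there are a rational $\delta>0$ and $\xi\in\mathbb Q^p$ with
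$$|V_N(u+r,v)-V_N(u,v)-\langle\xi,r\rangle|\le\varepsilon\|r\|\qquad(r\in\mathbb Q^p,\ \|r\|<\delta).$$
Indeed, monotonicity extends this inequality to real $r$. So the points $(u,v)$ of non-differentiability form a Borel set, which is null by (F1) and Fubini's theorem. At any other point with $V(u,v)<N$, the functions $V(\cdot,v)$ and $V_N(\cdot,v)$ agree near $u$. This proves the differentiability assertion.

For $\ell\in B$, let $E_\ell$ be the Borel set of $(u,v)\in E$ such that $(u+te_\ell,v)\notin E$ for all rational $t>0$. On a line in direction $e_\ell$, the function $W$ is constant and $V$ is monotone. The line therefore meets $E$ in an interval and $E_\ell$ in at most one point. Hence $E_\ell$ is null. At a point of $E\setminus E_\ell$, the function $V$ is constant on a segment in direction $e_\ell$, so its partial derivative is zero if it exists. □

We apply this lemma to finitely many auxiliary programs. A *pattern* $\tau$ assigns to each $i\in I$ one of four constraint systems:
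$$\text{(A) }H_i\ge b_i,\ G_i\le a_i;\qquad\text{(B) }H_i=b_i;\qquad\text{(C) }H_i\ge b_i;\qquad\text{(D) }H_i\le b_i.$$
Let $Q_\tau(a,b)$ be the problem of minimizing $f$ under the assigned constraints. We write it as
$$\min f(y)\quad\text{s.t.}\quad g(y)\le u,\quad y\in M,\tag{4}$$
where $M$ is defined by the equalities. Up to sign, the entries of $u$ are distinct coordinates of $(a,b)$.

**Lemma 4.2** *There is a null set $\mathcal N\subseteq\mathbb R^{2m}$ with the following property. Let $(a,b)\notin\mathcal N$, and let $x$ be a local solution of both $Q_\tau(a,b)$ and $Q_{\tau'}(a,b)$. Write $Q_\tau(a,b)$ as in (4). Then there is $\lambda\ge0$ such that:*

1. *$\lambda_\ell=0$ if the $\ell$th inequality is inactive at $x$, or if it is an inequality $G_i\le a_i$ that is absent from $Q_{\tau'}$.*
2. *For each $\varepsilon>0$, all $y\in M$ near $x$ and all $r$ near $0$ with $g(y)\le u+r$ satisfy*
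$$f(y)+\langle\lambda,r\rangle+\varepsilon\|r\|_1\ge f(x).\tag{5}$$
3. *$x$ is Fréchet stationary for $f+\langle\lambda,g\rangle$ on $M$.*

*Proof* Let $K$ be a closed ball with rational center and radius. Let $V_{\tau,K}(a,b)$ be the optimal value of $Q_\tau(a,b)$ with the added constraint $y\in K$, where $\min\emptyset=+\infty$. By compactness this function is lower semicontinuous, and it is nonincreasing in $u$.

Apply Lemma 4.1 to $V=V_{\tau,K}$ and $W=V_{\tau',K}$. Here $v$ consists of the remaining coordinates of $(a,b)$, and $B$ indexes the $a_i$ that occur in $Q_\tau$ but not in $Q_{\tau'}$. Let $\mathcal N$ be the union of the exceptional sets over the countably many triples $(\tau,\tau',K)$.

Given $x$, choose $K$ with $x$ in its interior and so small that $V(a,b)=W(a,b)=f(x)$. Put $\lambda:=-\nabla_uV(a,b)\ge0$. Then $\lambda_\ell=0$ for $\ell\in B$. If $g_\ell(x)<u_\ell$, a small decrease of $u_\ell$ keeps $x$ feasible and leaves $V$ unchanged, so again $\lambda_\ell=0$.

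For $y\in M\cap K$ with $g(y)\le u+r$, we have
$$f(y)\ge V(u+r,v)=f(x)-\langle\lambda,r\rangle+o(\|r\|),$$
which gives (5). For the last assertion, take $r=g(y)-g(x)$ and use the Lipschitz continuity of $g$. □

We come to the main result.

**Theorem 4.1** *Let $f$, $G_i$ and $H_i$ $(i\in I)$ be locally Lipschitz on $\mathbb R^n$. For almost every $(a,b)\in\mathbb R^{2m}$, the following statements hold at every local solution $x$ of $P(a,b)$, where $J:=I_{0+}$ and $k:=|J|$.*

*(i) There are multipliers $\lambda_i^G,\lambda_i^H$ $(i\notin J)$ satisfying (3) such that $x$ is Fréchet stationary on $\{y:H_J(y)=b_J\}$ for*
$$L:=f+\sum_{i\notin J}(\lambda_i^GG_i-\lambda_i^HH_i).$$

*(ii) If COC holds at $x$, then $x$ satisfies SSC.*

*(iii) The point $x$ satisfies SSC in each of these cases:*

- *$k\le1$ or $k\ge n$;*
- *$2\le k\le n-1$ and $H_J\in\Lambda^{(n-k+2)/2}$;*
- *$H_J$ is semialgebraic.*

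*In particular, for almost every $(a,b)$ all local solutions satisfy SSC if $n\le2$, or $m=1$, or $n\ge3$ and all $H_i$ belong to $\Lambda^{n/2}$.*

*Proof* Let $(a,b)\notin\mathcal N$, and let $x$ be a local solution.

(i) Let $\tau$ assign (B) to $J$ and (A) to all other indices. Let $\tau'$ assign (B) to $J\cup I_{00}$ and (A) to all other indices. Both feasible sets contain $x$ and lie in $S(a,b)$, so $x$ solves both problems locally.

Lemma 4.2 gives nonnegative multipliers for the inequalities of $Q_\tau$. They vanish for inactive inequalities and for $G_i\le a_i$ with $i\in I_{00}$. This is (3), and Lemma 4.2(3) gives the assertion.

(ii) If $H_J$ is independent at $x$, apply Lemma 3.2(2) to $L$ and $H_J$. The sum rule gives (2), with $\lambda_i^H=-\nu_i$ and $\lambda_i^G=0$ for $i\in J$.

Otherwise, there is $j\in J$ such that $H_{J'}$ is independent at $x$, where $J':=J\setminus\{j\}$. If
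$$0\in\partial_cL(x)+\sum_{i\in J'}\nu_i\partial_cH_i(x)$$
for some $\nu$, then SSC hold with $\lambda_j^H=0$. By Lemma 3.2(1), we may therefore assume that $(L,H_{J'})$ is independent at $x$.

We claim that the equality $H_j=b_j$ in $Q_\tau$ can then be relaxed to an inequality. In the notation of (4), define
$$r_\ell(y):=\begin{cases}g_\ell(y)-u_\ell,&\lambda_\ell>0,\\(g_\ell(y)-u_\ell)^+,&\lambda_\ell=0,\end{cases}\qquad\psi:=f+\langle\lambda,r\rangle+\varepsilon\|r\|_1.$$
The map $r$ is locally Lipschitz, $r(x)=0$, and $g\le u+r$. Moreover,
$$\psi=L-\langle\lambda,u\rangle+\varepsilon\|r\|_1.$$
Choose $\varepsilon>0$ smaller than every positive $\lambda_\ell$, and so small that $(\psi,H_{J'})$ is independent at $x$. This is possible by Lemma 3.1. The first requirement ensures that
$$\psi(y)\le f(y)\quad\text{whenever }g(y)\le u.\tag{6}$$

By (5), the point $x$ locally minimizes $\psi$ on $\{H_J=b_J\}$, and $\psi(x)=f(x)$. Lemma 3.2(3), with $h=H_j$, gives $\sigma\in\{-1,1\}$ such that $x$ locally minimizes $\psi$ on
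$$\{y:H_{J'}(y)=b_{J'},\ \sigma(H_j(y)-b_j)\le0\}.$$
By (6), $x$ is a local solution of $Q_{\tau''}(a,b)$, where $\tau''$ arises from $\tau$ by assigning (C) or (D) to $j$, according to $\sigma$. This proves the claim.

Now apply Lemma 4.2 to the pair $(\tau'',\tau')$. We obtain new multipliers for $i\notin J$ that satisfy (3), and a real multiplier for $H_j$. The point $x$ is Fréchet stationary for the resulting Lagrangian on $\{H_{J'}=b_{J'}\}$. Since $H_{J'}$ is independent at $x$, Lemma 3.2(2) and the sum rule give (2). Condition (3) does not restrict $\lambda_i^H$ for $i\in J$, so SSC hold.

(iii) Enlarge $\mathcal N$ by the null sets that Theorem 3.1 provides for the finitely many possible sets $J$. Then (ii) covers every case except $k=n$.

Let $k=n$. By Rademacher's theorem and the area formula, the points where $H_J$ is not differentiable or has singular derivative have a null image. Exclude these values $b_J$ as well. Then the vectors $\nabla H_i(x)\in\partial_cH_i(x)$, $i\in J$, form a basis of $\mathbb R^n$. Expanding an element of $\partial_cf(x)$ in this basis gives SSC, with all other multipliers zero.

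The final assertion follows because $(n-k+2)/2\le n/2$ for $k\ge2$. □

None of the smoothness exponents in Theorem 4.1 can be lowered.

**Theorem 4.2** *Let $n\ge3$, $2\le k\le n-1$, $m=k$, $f(x)=x_1$ and $G_i\equiv1$. There are functions $H_i$, of class $\Lambda^s$ for all $1\le s<(n-k+2)/2$, with the following property. For all $a\in(-\infty,1)^k$ and almost every $b\in[0,1]^k$, the problem $P(a,b)$ has a global solution with $|I_{0+}|=k$ at which (2) fails for all multipliers. In particular, the exponent $n/2$ is optimal.*

*Proof* Put $q:=n-k+2\ge3$, and take $h:\mathbb R^q\to\mathbb R^2$ from Lemma 3.3. Define
$$H(x):=\big(h(x_1,\dots,x_q),\,x_{q+1},\dots,x_n\big)\in\mathbb R^k.$$
Then $S(a,b)=H^{-1}(b)$. For almost every $b\in[0,1]^k$, this is a single point at which $Dh$ vanishes. All constraint gradients there have first coordinate $0$, whereas $\nabla f=e_1$. The case $k=2$ gives the last assertion. □

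**Remark 4.1** The null set in Theorem 4.1 must depend on $f$. In Example 3.1, the vector $-e_1$ is a Fréchet normal to $S(a,b)$ at $x$. By [20, Theorem 6.11], the point $x$ minimizes some $C^1$ function with gradient $e_1$ over $S(a,b)$, and (2) fails for that objective. This happens for a set of $(a,b)$ of positive measure. Hence Theorem 4.1 cannot be obtained by showing that, for almost every $(a,b)$, some CQ holds at all feasible points.

The next two examples show that the null set cannot be omitted. They also show that two statements of [7] need additional hypotheses. In both, $a=b=0$.

**Example 4.1** In $\mathbb R^5$, take $f=x_5$ and
$$H_1=x_1,\quad G_1=x_2,\quad H_2=x_3,\quad G_2=x_4,\quad H_3=1,\quad G_3=\max\{x_2-x_1,-x_2\}-x_5.$$
A feasible point has $x_1=0$ or $x_2\le0$, and in either case $x_5\ge0$. So the origin is optimal, with $I_{00}=\{1,2\}$, $I_{+0}=\{3\}$ and
$$\partial_cG_3(0)=\{(-t,2t-1,0,0,-1):t\in[0,1]\}.$$
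MPVC-LICQ holds there. However, (2) with $\lambda_1^G=\lambda_2^G=0$ forces $\lambda_3^G=1$, $t=\frac12$ and $\lambda_1^H=-\frac12$. Thus SSC fail.

The feasible set is a closed cone equal to the linearized cone $\mathcal L^\triangle$ of [7], and all subdifferentials are polytopes. Hence the hypotheses of [7, Theorem 4.3] hold, although its conclusion does not.

**Example 4.2** In $\mathbb R^2$, take $m=1$, $f=x_2-x_1$, $G_1\equiv1$ and $H_1=\max\{x_1,x_2,0\}+\|x\|^2$. The only feasible point is $0$, and $\partial_cH_1(0)=\operatorname{conv}\{0,e_1,e_2\}$. The convex cone generated by $\pm\partial_cH_1(0)$ is $\mathbb R^2$, so WGCQ and the closedness hypothesis of [7, Theorem 4.1] hold. Yet $(-1,1)$ lies in no real multiple of $\partial_cH_1(0)$.

For nonsmooth $H_i$ with $i\in I_{0+}$, the argument in [7] yields two multipliers, one for each of $\pm\partial_cH_i$. Theorem 4.1 above yields the single multiplier required in (2).

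In many models the $H_i$ are simple functions whose right-hand sides should stay fixed. In truss design, for instance, they are coordinates [1]. It then suffices to vary $a$.

**Theorem 4.3** *Let $f$, $G_i$ and $H_i$ be locally Lipschitz, and fix $b$. For almost every $a\in\mathbb R^m$, the following holds. Let $x$ be a local solution of $P(a,b)$, and put*
$$\pi(y):=\sum_{i\in I_{0+}}|H_i(y)-b_i|+\sum_{i\notin I_{0+}}(b_i-H_i(y))^+,\qquad M:=\{\pi=0\}.$$
*If $\operatorname{dist}(y,M)\le c\,\pi(y)$ for some $c$ and all $y$ near $x$, then $x$ satisfies SSC. In particular, if all $H_i$ are piecewise affine, then for almost every $a$ all local solutions satisfy SSC.*

*Proof* Repeat the proof of Lemma 4.2 with $b$ fixed, counting all constraints on the $H_i$ as part of the set $M$ in (4). Now $u$ and $v$ consist of coordinates of $a$, so the exceptional set is null in $\mathbb R^m$. For the patterns $\tau,\tau'$ in the proof of Theorem 4.1(i), we obtain $\lambda_i^G\ge0$ $(i\in I_{+0})$ such that $x$ is Fréchet stationary on $M$ for
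$$L:=f+\sum_{i\in I_{+0}}\lambda_i^GG_i.$$
By exact penalization [17, Proposition 2.4.3] and the error bound, there is $C$ such that $x$ locally minimizes $L+\varepsilon\|\cdot-x\|+C\pi$ for every $\varepsilon\in(0,1]$. By (F4),
$$0\in\partial_cL(x)+\varepsilon\mathbb B-\sum_{i\in I}\lambda_i^H\partial_cH_i(x),$$
where $|\lambda_i^H|\le C$ and the $\lambda_i^H$ satisfy (3). Letting $\varepsilon\downarrow0$ along a subsequence and applying the sum rule gives (2).

For piecewise affine $H_i$, the error bound holds because polyhedral multifunctions are locally upper Lipschitzian [22]. □

## 5 Conclusions

For almost all right-hand sides, the biactive indices and the nonsmoothness of $f$ and the $G_i$ are no obstacle to strong stationarity. The only obstacle comes from the equalities $H_i=b_i$, $i\in I_{0+}$, at points where they remain dependent after any one of them is deleted. For $n\ge3$, Hölder smoothness $n/2$ of the $H_i$ removes this obstacle, and no smaller exponent does.

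The results also bear on the unperturbed problem. Let the $H_i$ be piecewise affine, and let $\hat x$ be the unique minimizer of $f$ on $S(0,0)\cap K$, where $K$ is a closed ball centered at $\hat x$. For $a\ge0$ we have $\hat x\in S(a,0)$. By compactness, the minimizers of $f$ on $S(a,0)\cap K$ therefore tend to $\hat x$ as $a\downarrow0$. By Theorem 4.3, all of them are strongly stationary for almost every sufficiently small $a\ge0$, even when $\hat x$ is not.
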